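\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\db}{\boldsymbol{d}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\wb}{\boldsymbol{w}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Performance Guarantee for
Reduced-Dimension Multiuser Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Xie, Eldar and
Goldsmith that bounds the error probability of four reduced-dimension
multiuser detectors in terms of coherence. The original argument analyzes
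user identification and symbol detection separately. We observe that a false
alarm, a repeated user and a wrong symbol all require a decision statistic
below the same level, and that the coherence conditions place every selected
statistic above it. One triangle inequality then handles all four detectors.
The noise is controlled by a union bound and an elementary scalar estimate,
which also covers the complex noise that the original proof treats as real.
The hypotheses, threshold ranges and error bound are unchanged.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multiuser receiver must recover the symbols of several users from a noisy
sum of their waveforms. A bank of matched filters does this with one
correlator for each of the $N$ users. When only $K\ll N$ of them transmit,
far fewer correlators can suffice. Xie, Eldar and Goldsmith \cite{XEG}
developed this idea under the name reduced-dimension multiuser detection
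(RD-MUD). They analyzed a decorrelating detector (RDD), a decision-feedback
detector (RDDF), and threshold versions of both (RDDt and RDDFt) that do not
need to know $K$. Their main result \cite[Theorem 1]{XEG} gives coherence
conditions under which each detector finds all active users and all of their
symbols with high probability.

Coherence analysis of greedy recovery was developed by Tropp \cite{Tropp} and
by Donoho, Elad and Temlyakov \cite{DET}, among others. The closest
predecessor of \cite{XEG} is the work of Ben-Haim, Eldar and Elad
\cite[Theorem 4]{BEE}, who obtain conditions of the same form for support
recovery by thresholding and orthogonal matching pursuit (OMP) in real white
noise. OMP with a stopping threshold on the residual correlations is studied
by Cai and Wang \cite{CW} and, recently, by Makurin et al.\ \cite{MMRT}.
These algorithms fit coefficients by least squares. RDDF feeds back hard
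decisions instead, so its analysis must also exclude a wrong symbol in every
round. Chi, Xie and Calderbank \cite{CXC} treat hard decisions under
different hypotheses, namely a random active set and a bound on the average
coherence.

The only earlier proof of the full theorem that we know is the authors' own
\cite[Appendix B]{XEG}. It uses three lemmas. The first bounds the noise
through \v{S}id\'ak's inequality. The second ranks active users above
inactive ones; it is adapted from \cite{BEE}, and its proof is deferred to a
thesis. The third treats the symbols under two further conditions, and for
RDDF it proceeds by contradiction, comparing the selected user with the
strongest one. The hypotheses of the last two lemmas must then be verified in
every round of feedback.

Here we show that the symbols need no analysis of their own. The bound on the
statistic of an inactive user also bounds the \emph{error} in the statistic
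of any user. A statistic that reaches this bound therefore belongs to an
active user and has the correct sign. This fact, proved in a few lines,
replaces both detection lemmas and their auxiliary conditions. A union bound
replaces \v{S}id\'ak's inequality with no loss. The argument also repairs two
steps of the original proof, which concern complex noise and the order of
detection.

The ingredients are familiar, and our contribution is the way they are
combined. We keep the noise event, the interference estimate and the
induction over rounds from \cite{DET,BEE,XEG}. A union bound for this event
is standard \cite{CT}. Signs are deduced from an entrywise error bound in
Lounici's analysis of the Lasso \cite{Lounici}, and a common threshold is
used for the support in \cite{MMRT}. For complex noise we use the known
representation of a squared Gaussian modulus as a mixture of exponential
variables \cite{RL}. For $N\geq3$ the resulting scalar estimate also follows
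from a comparison theorem of Bakirov \cite{Bakirov}. None of these results is
assumed below.

Section~\ref{sec:background} recalls the model and the detectors.
Section~\ref{sec:performance} states the theorem and explains the argument,
and Section~\ref{sec:conclusion} concludes. The complete proof is in the
Appendix.

\section{Background}\label{sec:background}

\subsection{Notation}

We write $\A^H$ for the conjugate transpose, $\Re[\cdot]$ for the real part,
$\lambda_{\max}(\cdot)$ for the largest eigenvalue, and $\|\cdot\|_\infty$
for the largest modulus of an entry. Logarithms are natural and $\sgn(0)=0$.
A complex random vector is called Gaussian if its real and imaginary parts
are jointly Gaussian. Circular symmetry is not assumed.

\subsection{System Model}

There are $N\geq2$ users, of whom $K$ are active and form the set
$\mathcal I$. The deterministic symbol vector $\bb$ has $b_n=\pm1$ on
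$\mathcal I$ and $b_n=0$ elsewhere. The receiver knows the real gains
$\R=\mathrm{diag}\{r_1,\ldots,r_N\}$, and its $M$ correlators produce
\begin{equation}
\yb=\A\R\bb+\wb. \label{model}
\end{equation}
The matrix $\A\in\mathbb C^{M\times N}$ has unit-norm columns $\ab_n$ and
coherence $\mu\triangleq\max_{n\neq m}|\ab_n^H\ab_m|$. The noise $\wb$ is
zero-mean Gaussian with
\begin{equation}
\E\{\wb\wb^H\}=\sigma^2\A\G^{-1}\A^H, \label{cov}
\end{equation}
where $\sigma>0$ and $\G$ is the real, positive definite Gram matrix of the
signature waveforms.

List the gain magnitudes of the active users as
$|r^{(1)}|\geq\cdots\geq|r^{(K)}|$, and put $|r_{\max}|=|r^{(1)}|$ and
$|r_{\min}|=|r^{(K)}|$. Of these two numbers, the proof uses only that
$|r_{\min}|\leq|r_n|\leq|r_{\max}|$ on $\mathcal I$. They may therefore also
be taken as the extremes over all $N$ users, as in the conference paper
\cite{XEGconf}.

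\subsection{RD-MUD Detectors}

\subsubsection{RDD and RDDt}
Let $z_n=\Re[\ab_n^H\yb]$. RDD takes $\hat{\mathcal I}$ to be the $K$ indices
with the largest $|z_n|$, while RDDt takes
$\hat{\mathcal I}=\{n:|z_n|>\xi\}$. Both output $\hat b_n=\sgn(r_nz_n)$ on
$\hat{\mathcal I}$ and $\hat b_n=0$ elsewhere.

\subsubsection{RDDF and RDDFt}
Start from $\bb^{(0)}=\boldsymbol 0$, and write
$\vb^{(k)}=\yb-\A\R\bb^{(k)}$ for the residual. Round $k$ computes
$z_n=\Re[\ab_n^H\vb^{(k-1)}]$ and selects an index $n_k$ that maximizes
$|z_n|$ over all $N$ users. It forms $\bb^{(k)}$ by setting entry $n_k$ of
$\bb^{(k-1)}$ to $\sgn(r_{n_k}z_{n_k})$. RDDF stops at $k=K$, and RDDFt stops
at the first $k$ with $\|\A^H\vb^{(k)}\|_\infty<\epsilon$. The output is
$\hat{\mathcal I}=\{n_1,\ldots,n_k\}$ and $\hat\bb=\bb^{(k)}$.

In all four detectors, ties may be broken arbitrarily.

\section{Performance of the Detectors}\label{sec:performance}

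\subsection{One Active User}

The idea is already visible for $K=1$. Suppose that only user $1$ is active
and that $|\ab_n^H\wb|<\tau$ for all $n$. Each statistic
$z_n=\Re[\ab_n^H\yb]$ then differs from $r_nb_n$ by less than
$\theta=\mu|r_1|+\tau$. An inactive user has $|z_n|<\theta$, and so does user
$1$ if its statistic has the wrong sign. But if $(1-\mu)|r_1|\geq2\tau$, then
$|z_1|>|r_1|-\tau\geq\theta$. This one comparison excludes both errors.

\subsection{The Coherence Guarantee}

Let $P_e$ be the probability that a detector fails to output both
$\hat{\mathcal I}=\mathcal I$ and $\hat\bb=\bb$.

\begin{thm}[Xie, Eldar and Goldsmith \cite{XEG}]\label{thm:main}
In the model (\ref{model})--(\ref{cov}), fix $\alpha>0$, let
$L\triangleq(1+\alpha)\log N$, and define
\begin{equation}
\tau\triangleq\sigma\sqrt{2L\,\lambda_{\max}(\G^{-1})
\max_n(\ab_n^H\A\A^H\ab_n)}. \label{tau}
\end{equation}
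The bound
\begin{equation}
P_e\leq N^{-\alpha}[\pi(1+\alpha)\log N]^{-1/2} \label{bound}
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item The detector is RDD, $K$ is known, and
\begin{equation}
|r_{\min}|-(2K-1)\mu|r_{\max}|\geq2\tau. \label{condRDD}
\end{equation}
\item The detector is RDDt, $K\leq K_0$, condition (\ref{condRDD}) holds with
$K_0$ in place of $K$, and
\begin{equation}
\begin{split}
&K_0\mu|r_{\max}|+\tau<\xi\\
&\qquad<|r_{\min}|-(K_0-1)\mu|r_{\max}|-\tau.
\end{split}\label{condxi}
\end{equation}
\item The detector is RDDF, $K$ is known, and
\begin{equation}
|r_{\min}|[1-(2K-1)\mu]\geq2\tau. \label{condDF}
\end{equation}
\item The detector is RDDFt, (\ref{condDF}) holds, and
\begin{equation}
\tau<\epsilon<\min_{1\leq k\leq K}
\bigl\{|r^{(k)}|[1-(K-k)\mu]-\tau\bigr\}. \label{condeps}
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in the Appendix.
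\end{proof}

As in \cite{BEE,XEG}, randomness enters only through the event
\begin{equation}
\mathcal G\triangleq\{\|\A^H\wb\|_\infty<\tau\}. \label{event}
\end{equation}
Suppose that $\mathcal G$ occurs and that at most $s$ users, with gain
magnitudes at most $\rho$, remain to be detected. Then any decision based on
a statistic of magnitude at least $s\mu\rho+\tau$ is correct. Condition
(\ref{condRDD}) lifts all active users above this level at once. Condition
(\ref{condDF}) lifts the strongest remaining user above it, and hence also
the user that RDDF selects.

\textit{Remarks:}
\begin{enumerate}
\item[(1)] The proof in \cite[Lemma 2]{XEG} evaluates the tail of
$|\ab_n^H\wb|$ by the formula for a real Gaussian variable, although $\A$ may
be complex. In parts 1--3 this is harmless: only real parts matter, so the
usual real tail bound suffices. Part 4 does depend on the modulus. RDDFt can
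stop with $\hat\bb=\bb$ only if $\|\A^H\wb\|_\infty<\epsilon$, and $\epsilon$
may be arbitrarily close to $\tau$. For this reason
Lemma~\ref{lem:noise} is proved for complex variables.
\item[(2)] The induction in \cite{XEG} takes the first $k-1$ detected users
to be the $k-1$ strongest. This can fail on $\mathcal G$. For example, take
$N=K=2$, $\A=\G=\I$, $\bb=(1,1)$, gains $(3.1\tau,3\tau)$ and
$\wb=(0,\tau/2)$. Then (\ref{condDF}) holds, yet the weaker user is selected
first. We use only that one of the $k$ strongest users remains after $k-1$
rounds.
\end{enumerate}

\section{Conclusions and Discussion}\label{sec:conclusion}

All four guarantees for RD-MUD follow from one bound on the noise and one
bound on the error of a decision statistic. The second bound explains why
binary symbols can be recovered under the same conditions as the active set:
the margin that excludes an inactive user also excludes a change of sign.

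The proof gives slightly more than the theorem states. In parts 3 and 4,
condition (\ref{condDF}) can be weakened to
$|r^{(k)}|[1-(2K-2k+1)\mu]\geq2\tau$ for $1\leq k\leq K$, since this is all
that round $k$ requires. Conditions that depend on the rank of a user in a
similar way appear in \cite{CXC}.

\appendix[Proof of Theorem \ref{thm:main}]

We bound the probability that $\mathcal G$ fails, and then show that no
detector errs on $\mathcal G$.

\begin{lemma}\label{lem:noise}
The event $\mathcal G$ fails with probability at most
$Ne^{-L}/\sqrt{\pi L}$, which equals the right side of (\ref{bound}).
\end{lemma}
\begin{proof}
By (\ref{cov}) and (\ref{tau}),
\[
\E|\ab_n^H\wb|^2=\sigma^2\ab_n^H\A\G^{-1}\A^H\ab_n\leq\tau^2/(2L).
\]
By scaling and a union bound over $n$, it suffices to show that
$\Prob\{|Z|^2\geq2L\}\leq e^{-L}/\sqrt{\pi L}$ for every zero-mean complex
Gaussian $Z$ with $\E|Z|^2=1$.

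In principal axes, $|Z|^2$ is distributed as
$\lambda g_1^2+(1-\lambda)g_2^2$, where $0\leq\lambda\leq1$ and $g_1,g_2$ are
independent standard normal variables. Write
$(g_1,g_2)=\sqrt{2U}(\cos\phi,\sin\phi)$, with $U$ exponential of mean one
and $\phi$ an independent uniform angle. Put
$S=\lambda\cos^2\phi+(1-\lambda)\sin^2\phi$. The inequality $e^u\geq eu$ at
$u=1/S$ gives
\[
\Prob\{|Z|^2\geq2L\}=\E\{e^{-L/S}\}\leq e^{-L}\,\E\{S^L\}.
\]
If $L\geq1$, convexity gives
$S^L\leq\lambda|\cos\phi|^{2L}+(1-\lambda)|\sin\phi|^{2L}$. Since
$\cos t\leq e^{-t^2/2}$ on $[0,\pi/2]$ (integrate $\tan t\geq t$),
\begin{align*}
\E\{S^L\}&\leq\frac2\pi\int_0^{\pi/2}\cos^{2L}t\,dt\\
&\leq\frac2\pi\int_0^\infty e^{-Lt^2}dt=\frac1{\sqrt{\pi L}}.
\end{align*}
If $L<1$, which requires $N=2$, concavity gives
$\E\{S^L\}\leq2^{-L}\leq1/\sqrt{\pi L}$, because $4^L\geq eL\log4>\pi L$.
\end{proof}

The second lemma treats users and symbols together. In it, $\db$ stands for
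the symbols that have not yet been cancelled.

\begin{lemma}\label{lem:level}
Let $\db\in\{-1,0,1\}^N$ have at most $s$ nonzero entries, let
$|r_md_m|\leq\rho$ for all $m$, and put $z_n=\Re[\ab_n^H(\A\R\db+\wb)]$. On
$\mathcal G$, for every $n$:
\begin{enumerate}
\item[(a)] if $|z_n|\geq s\mu\rho+\tau$, then $\sgn(r_nz_n)=d_n\neq0$;
\item[(b)] if $d_n\neq0$, then $|z_n|>|r_n|-(s-1)\mu\rho-\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\ab_n^H\ab_n=1$,
\[
z_n-r_nd_n=\sum_{m\neq n}r_md_m\Re[\ab_n^H\ab_m]+\Re[\ab_n^H\wb].
\]
Each term of the sum has magnitude at most $\mu\rho$. If $d_n\neq0$, at most
$s-1$ terms are nonzero, which gives (b). In any case at most $s$ are
nonzero, so the hypothesis of (a) gives
$|z_n-r_nd_n|<s\mu\rho+\tau\leq|z_n|$. This forces $r_nd_nz_n>0$, which is
(a).
\end{proof}

Assume from now on that $\mathcal G$ occurs.

\textit{RDD and RDDt.} For RDD, set $K_0=K$. Apply Lemma~\ref{lem:level} with
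$\db=\bb$, $s=K_0$ and $\rho=|r_{\max}|$. By (b) and (\ref{condRDD}), every
active user satisfies
\[
|z_n|>|r_{\min}|-(s-1)\mu\rho-\tau\geq s\mu\rho+\tau.
\]
By (a), its symbol decision is correct, and every inactive user has
$|z_n|<s\mu\rho+\tau$. Hence $\mathcal I$ consists exactly of the $K$ indices
with the largest $|z_n|$, and it equals $\{n:|z_n|>\xi\}$ for every $\xi$ in
(\ref{condxi}).

\textit{RDDF.} Let $1\leq k\leq K$, and suppose that the first $k-1$ rounds
selected distinct active users with their correct symbols. Then
$\vb^{(k-1)}=\A\R\db+\wb$, where $\db=\bb-\bb^{(k-1)}$ holds the symbols of
the $s=K-k+1$ remaining active users. Let $\rho=\max_m|r_md_m|$. One of the
$k$ strongest active users remains, so $\rho\geq|r^{(k)}|\geq|r_{\min}|$. The
bracket in (\ref{condDF}) is positive and $s\leq K$, so
$\rho[1-(2s-1)\mu]\geq2\tau$. Applying (b) to the strongest remaining user
gives
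\begin{equation}
\begin{split}
|z_{n_k}|=\max_n|z_n|&>\rho[1-(s-1)\mu]-\tau\\
&\geq s\mu\rho+\tau.
\end{split}\label{peak}
\end{equation}
By (a), $n_k$ is a remaining active user and its symbol decision is correct.
By induction, $\{n_1,\ldots,n_K\}=\mathcal I$ and $\bb^{(K)}=\bb$.

\textit{RDDFt.} The rounds are those of RDDF. For $1\leq k\leq K$, the first
line of (\ref{peak}), the bound $\rho\geq|r^{(k)}|$ and (\ref{condeps}) give
\[
\|\A^H\vb^{(k-1)}\|_\infty>|r^{(k)}|[1-(K-k)\mu]-\tau>\epsilon,
\]
whereas $\|\A^H\vb^{(K)}\|_\infty=\|\A^H\wb\|_\infty<\tau<\epsilon$. The
detector therefore stops after exactly $K$ rounds, with the correct output.

In all four cases $P_e\leq\Prob\{\mathcal G^c\}$, and Lemma~\ref{lem:noise}
gives (\ref{bound}). \hfill$\square$

\end{document}
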